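# The sequential back-door criterion is complete for plan evaluation from propensity scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Robins gave a graphical criterion under which a plan can be evaluated by the G-formula. Many plans that fail it are now known to be identifiable. We prove that the criterion is nevertheless necessary, as well as sufficient, for evaluating a plan from knowledge of how treatments were assigned. Suppose that a population has $q$ baseline strata, and that the probability of following the plan at each step is known given every subset of the earlier covariates. If the criterion holds, a sample size independent of $q$ suffices. If it fails, every estimator needs nearly $q$ records in the worst case. The dichotomy holds for every causal diagram with hidden variables and any number of actions.

## 1 INTRODUCTION

This paper asks which plans can be evaluated by an analyst who knows the treatment process and is unwilling to model anything else. That is the purpose of propensity score methods [Rosenbaum & Rubin 1983, Robins et al. 2000]. When each patient arrives with a long baseline record, no two patients are comparable, and the law of the outcome given the record cannot be learned without further assumptions. Robins and Ritov (1997) showed that, without hidden confounding, known treatment probabilities overcome this difficulty. We determine when they do so in the presence of hidden variables.

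Figure 1 illustrates the question. A physician chooses treatment $X_1$ after reading a test result $W$. A second physician chooses $X_2$ on the basis of $X_1$ and an unrecorded symptom $U_1$. The test reflects both $U_1$ and the patient's immune status $U_2$, and $Y$ is survival.

$$W\to X_1\to X_2\to Y,\qquad X_1\to Y,\qquad X_2\leftarrow U_1\to W\leftarrow U_2\to Y$$

*Figure 1: The edges of a diagram in which the plan is identifiable but cannot be evaluated from propensity scores.*

The effect of the plan is identified by

$$P(y\mid \hat x_1,\hat x_2)=\frac{\sum_w P(w)P(y,x_2\mid w,x_1)}{\sum_w P(w)P(x_2\mid w,x_1)}.\tag{1}$$

Suppose that the diagram holds within each baseline stratum, and that we know $P(x_1)$, $P(x_1\mid w)$, $P(x_2\mid x_1)$ and $P(x_2\mid x_1,w)$ in each. Weighting gives an unbiased estimate of the numerator of (1) from one patient. The denominator involves the stratum's unknown $P(w)$. Can some other procedure recover the population average of (1)? We shall show that none can, and that the same happens whenever the sequential back-door criterion of Pearl and Robins (1995) fails.

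As a test of identifiability, that criterion has been superseded by complete algorithms [Tian & Pearl 2002, Shpitser & Pearl 2006, Huang & Valtorta 2006]. Estimators exist for the additional effects, but they use models for covariates or outcomes [Jung et al. 2021, Bhattacharya et al. 2022]. The closest converse results are those of Shpitser et al. (2010) and Jung, Park and Lee (2024). They characterize when the adjustment formula and its sequential version are valid, and do not exclude other uses of the scores. The lower bounds of Robins and Ritov (1997) and Zeng et al. (2024) concern an unconfounded treatment whose score is unknown. Our converse applies to all estimators, in all diagrams, with the scores known.

Section 3 states the theorem, and Sections 4 and 5 give the construction behind it. Section 6 treats richer collections of scores, strictly positive distributions and conditional plans.

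## 2 PLAN EVALUATION FROM SCORES

**Notation:**
A *control problem* is a DAG $G$ whose nodes are controls $X_1,\dots,X_n$, observed covariates, a binary outcome $Y$, and hidden variables. The observed variables $V$ have finite domains and a time order consistent with $G$. We write $N_k$ for the covariates that precede $X_k$. Placing each covariate as early as possible gives the sets used by Pearl and Robins.

We assume that each control has a directed path to $Y$ avoiding the other controls. Controls without such a path do not affect the value of a plan and are regarded as covariates. Let $D$ be the set of observed non-controls, including $Y$, that have a directed path to $Y$ avoiding all controls. Paths are read in the latent projection of $G$ (Appendix I).

A *model* assigns to each node a distribution given its parents. The value of the plan $x=(x_1,\dots,x_n)$ is $\psi=P(Y=1\mid\hat x)$. A sequence $Z_1\subseteq\dots\subseteq Z_n$ with $Z_k\subseteq N_k$ is **admissible** if, for every $k$,

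$$(Y\perp\!\!\!\perp X_k\mid X_1,\dots,X_{k-1},Z_k)_{G_k},\qquad G_k=G_{\underline{X}_k,\overline X_{k+1},\dots,\overline X_n}.\tag{2}$$

Here $G_k$ lacks the arrows out of $X_k$ and the arrows into later controls. The problem is **G-identifiable** if an admissible sequence exists.

The **scores** of a model are the functions

$$\pi_k^C(c)=P(X_k=x_k\mid X_1=x_1,\dots,X_{k-1}=x_{k-1},\,C=c),\tag{3}$$

for all $k$ and *all* $C\subseteq N_k$. We set a score to 1 when its conditioning event is null. A model has *overlap* $\delta>0$ if its scores are at least $\delta$.

A **population** consists of $q$ models on $G$, called strata, each with overlap $\delta$. Nothing else relates one stratum to another. Equivalently, a baseline covariate with $q$ values may affect every node. A *record* consists of a uniformly chosen stratum label and a draw of $V$ from that stratum. The target is the average $\Psi$ of the $q$ plan values.

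The analyst receives independent records and all scores of all strata. For fixed domains and $\delta$, let $M(q,\varepsilon)$ be the least number of records with which some estimator is within $\varepsilon$ of $\Psi$, with probability at least $2/3$, in every population. It may be infinite.

## 3 ADMISSIBILITY IS NECESSARY

**Theorem 1** *For every control problem the following are equivalent.*

*(a) The problem is G-identifiable.*

*(b) For all finite domains and all $\delta,\varepsilon>0$, $M(q,\varepsilon)$ is bounded in $q$.*

*(c) For all finite domains and all $\delta>0$, there is a function $h$ of the observed variables and the scores such that $E[h(V,\pi)]=\psi$ in every model with overlap $\delta$.*

*When these hold, $M(q,\varepsilon)\le\lceil 3\delta^{-n}\varepsilon^{-2}\rceil$. When they fail, there are finite domains, with binary controls, and a $\delta>0$ such that*

$$\text{for every }\gamma>0\text{ there is }\varepsilon>0\text{ with }\ M(q,\varepsilon)>q^{1-\gamma}\ \text{ for all large }q.\tag{4}$$

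In Figure 1, condition (2) fails at $k=2$. Conditioning on $X_1$ opens the collider $W$ between $X_2$ and $Y$, and adding $W$ leaves it open. Thus (4) holds despite formula (1). The same conclusion applies to the front-door diagram. The general obstruction is the following.

**Definition 1** *Let $A_k$ be the union of $D$ and the observed ancestors of $X_1,\dots,X_k$, these controls included. A* barrier *is a path*

$$X_k=c_0\leftrightarrow c_1\leftrightarrow\dots\leftrightarrow c_\ell\qquad(\ell\ge1)$$

*in which $c_\ell\in D$ is later than $X_k$, while $c_1,\dots,c_{\ell-1}$ lie in $A_k$ and are earlier than $X_k$.*

**Proof of Theorem 1:** We use three lemmas. The first two are proved in Appendix II and the third in Section 5.

**Lemma 1** *If there is no barrier, the sequence $Z_k=A_k\cap N_k$ is admissible.*

**Lemma 2** *Consider models indexed by $\theta\in\{0,1\}$ and by $\xi$ in a Euclidean box with nonempty interior, for all of which the analyst is given the same side information. Suppose that $P_{\xi,\theta}(v)$ and $\psi_{\xi,\theta}$ are polynomials in $\xi$, and that at some point $\xi^*$, possibly outside the box, these polynomials satisfy*

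$$P_{\xi^*,0}=P_{\xi^*,1},\qquad \psi_{\xi^*,0}\ne\psi_{\xi^*,1}.\tag{5}$$

*Then (4) holds for populations formed from these models. The same $\varepsilon$ works if a side of the box is contracted toward the corresponding coordinate of $\xi^*$.*

**Lemma 3** *If there is a barrier, there is such a family, with binary controls, in which all models have the same scores and a common overlap $\delta>0$.*

Suppose (a) holds. By Appendix I,

$$h=\frac{Y\,\mathbf 1\{X=x\}}{\prod_k\pi_k^{Z_k}(Z_k)}\tag{6}$$

has mean $\psi$, which gives (c). Since $0\le h\le\delta^{-n}$, its second moment is at most $\delta^{-n}$. Average (6) over the records, using the scores of each record's stratum. Chebyshev's inequality gives the stated upper bound, and hence (b).

Suppose (a) fails. Lemma 1 gives a barrier, and Lemmas 2 and 3 give (4), so (b) fails. If (c) held, then $\sum_v h(v,\pi)P_{\xi,\theta}(v)=\psi_{\xi,\theta}$ throughout the box, with $\pi$ fixed. This polynomial identity would extend to $\xi^*$, contradicting (5). □

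**Corollary 1** *Suppose the problem is not G-identifiable. With a baseline covariate uniform on $[0,1]$ and no smoothness assumptions, no estimator is uniformly consistent, even given all the scores. Moreover, no estimating function can have mean $\psi$ whenever the scores are correct, regardless of its other nuisance arguments.*

For the first claim, divide $[0,1]$ into $q$ intervals and let $q$ grow. For the second, fix the other arguments and apply (c). In particular, double robustness in which one of the two working models consists of the scores, as in Bang and Robins (2005), is confined to G-identifiable plans.

## 4 A VARIABLE THAT THE SCORES CANNOT TRACK

The difficulty in Lemma 3 comes from colliders such as $W$, which are opened only by conditioning on an earlier control. Weighting can close them again, so the scores cannot in general be taken constant. We must let a collider influence the scores while its distribution moves undetected.

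Let $\Omega$ be the set of six pairs $z=(s,e)$ with $s\in\{-1,1\}$ and $e\in\{-1,0,1\}$. For $0<\rho<1$, put $u=1-2s$ and define

$$g=\frac{2+s}{4},\qquad t=\rho e,\qquad \alpha=1+t-3u\,\mathbf 1\{e=0\},$$

$$p_0=\frac16,\qquad p_1=\frac14\Big(1-\frac{eu}{\rho}\Big)\mathbf 1\{e\neq0\},\qquad p_\xi=(1-\xi)p_0+\xi p_1 .$$

Write $\langle f\rangle_\xi=\sum_z p_\xi(z)f(z)$. From $\sum_s g=1$, $\sum_s u=2$ and $\sum_s gu=0$ we get, for every $\xi$,

$$\langle1\rangle_\xi=1,\qquad\langle t\rangle_\xi=-\xi,\qquad\langle\alpha\rangle_\xi=0,\tag{7}$$

$$\langle g\rangle_\xi=\tfrac12,\qquad\langle gt\rangle_\xi=0,\qquad\langle g\alpha\rangle_\xi=\tfrac12.\tag{8}$$

Furthermore,

$$\alpha=1+t\quad\text{wherever }p_1\neq0.\tag{9}$$

We have $|\alpha|\le8$ and $|p_1|\le1/\rho$. Although $p_1$ takes negative values, $p_\xi$ is a probability distribution with $p_\xi\ge1/12$ for $0\le\xi\le\rho/14$.

To see how this is used in Figure 1, let $W$ have law $p_\xi$. Let the first physician follow the plan with probability $g(W)/2$, and let the second follow it with probability $(1+t(W))/2$ given $W$. By (8), $P(x_1)=1/4$ and $P(x_2\mid x_1)=1/2$, so no score depends on $\xi$. By (7), however, the denominator of (1) is $(1-\xi)/2$, which vanishes at $\xi=1$. The function $\alpha$ carries this effect along a path with several colliders.

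## 5 CONSTRUCTION ALONG A BARRIER

**Proof of Lemma 3:** Fix a barrier $X_k=c_0\leftrightarrow\dots\leftrightarrow c_\ell$. A *sign* is a variable with values $\pm1$.

**1. Roles.** Each $c_i$ computes a *state*. The state of $c_0$ is a sign $r$.

Call $c_i$, $i\ge1$, *tested* if it is a control or lies in $D$. In particular, $c_\ell$ is tested. Every other $c_i$, $i\ge1$, is a covariate with a directed path through covariates to some $X_j$ with $j\le k$. Fix such a path, taking $j=k$ when possible. Call $c_i$ *relayed* if $j=k$ and *selecting* if $j<k$.

The state of a tested or relayed vertex is a sign $b_i$. The selecting vertices, in their order on the barrier, have states $z_1,\dots,z_L\in\Omega$, where possibly $L=0$.

To *send* a value along a directed path means that each intermediate vertex holds a copy of it in a separate coordinate. Relayed and selecting vertices send their states to their controls. The vertices $c_i\in D$ send their states to $Y$ through $D$, and every control sends its value to $Y$ through $D$. A covariate's value consists of its state, if any, and the copies it holds.

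**2. The law of the states.** Let $\beta_l$ be the product of the tested signs that precede the $l$th selecting vertex on the barrier. Let $\beta$ be the product of all tested signs. We shall give the states the law

$$\mu_\xi=2^{L-\ell-1}\Bigg\{\prod_{l=1}^Lp_\xi(z_l)\Big[1+r\sum_{l=1}^L\beta_l\,t(z_l)\prod_{i<l}\alpha(z_i)\Big]-\xi\, r\beta\prod_{l=1}^Lp_1(z_l)\alpha(z_l)\Bigg\}.\tag{10}$$

We realize it with hidden signs, a device related to the constructions of Shpitser and Pearl (2006) and Evans (2018).

Let the reference law $m_i$ of $c_i$ be $p_\xi$ at selecting vertices and uniform elsewhere. Define $2L+1$ *terms*. Term $a$ has a length $\ell_a$, a coefficient $\kappa_a$, and factors $\varphi_{a,i}$ for $1\le i\le\ell_a$. At tested and relayed vertices the factor is always $b_i$.

- For each $l$, one term ends at the $l$th selecting vertex. Its factor there is $(t+\xi)/\rho$, its factor at preceding selecting vertices is $\alpha$, and its coefficient is $\rho$.
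- For each $l$, one term ends just before the $l$th selecting vertex. Its factor at selecting vertices is $\alpha$, and its coefficient is $-\xi$.
- The last term has length $\ell$. Its factor at selecting vertices is $\rho p_1\alpha/p_\xi$, and its coefficient is $-\xi\rho^{-L}$.

By (7), every factor has mean zero under its reference law. Every factor is at most 24 in absolute value. Put $\omega=1/(48(2L+1))$. Choose first $\rho$, and then $0<\xi_0\le\rho/14$, so small that $\sum_a|\kappa_a|\omega^{-\ell_a}\le1/2$ for all $\xi\in[0,\xi_0]$.

For $1\le i\le\ell_a$, place an independent fair hidden sign $\sigma_{a,i}$ on the edge $c_{i-1}\leftrightarrow c_i$. Set $\sigma_{a,\ell_a+1}=1$. Given the hidden signs, $c_i$ with $i\ge1$ draws its state from

$$m_i\cdot\Big(1+\omega\sum_{a:\,\ell_a\ge i}\sigma_{a,i}\,\sigma_{a,i+1}\,\varphi_{a,i}\Big),\tag{11}$$

and $c_0$ draws $r$ from

$$\frac12\Big(1+r\sum_a\kappa_a\,\omega^{-\ell_a}\sigma_{a,1}\prod_{\substack{i\le\ell_a\\ c_i\text{ relayed}}}b_i\Big).\tag{12}$$

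Both expressions in parentheses lie in $[1/2,3/2]$, so (11) and (12) are positive probability distributions. They are polynomial in $\xi$.

Multiply these distributions and expand. Each vertex contributes either 1 or one term. The average over $\sigma_{a,i}$ vanishes unless both or neither of $c_{i-1},c_i$ contribute term $a$. Hence each term is contributed by all of $c_0,\dots,c_{\ell_a}$ or by none. Since $c_0$ contributes at most one term, no product of different terms survives. In each surviving term the powers of $\omega$ cancel and the relayed signs occur squared. Adding the surviving terms gives (10).

**3. Controls and outcome.** Controls are signs, and the plan sets them all to $+1$.

- For $j<k$, $X_j=+1$ exactly when its own sign is $+1$ and all its coins succeed. Its own sign is $b_i$ if $X_j=c_i$, and an independent fair sign otherwise. It has one independent coin, with success probability $g(z_l)$, for each $z_l$ sent to it.
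- $X_k=r$, and later controls are independent fair signs.
- $Y=1$ exactly when $\theta=1$, all controls are $+1$, and $b_i=+1$ for all $c_i\in D$.

Whatever its inputs, each control equals $+1$ with probability at least $\delta=4^{-L-1}$.

**4. The scores are fixed.** They do not depend on $\theta$, because $Y$ follows all controls. The null histories are the same for all $\xi\in[0,\xi_0]$. Given that the controls before $X_j$ equal $+1$, conditioning on $C\subseteq N_j$ amounts to conditioning on a set of states, which we call *revealed*.

Summing (10) over $r$ shows that the other states are independent, with their reference laws. Thus for $j<k$ the score is $1/2$ times one factor for each coin of $X_j$. That factor is $g(z_l)$ if $z_l$ is revealed, and $\langle g\rangle_\xi=1/2$ otherwise. For $j>k$ the score is $1/2$.

Now let $j=k$. The conditioning event is a conjunction of events, each concerning one state and its coin or an independent sign. The states other than $r$ therefore remain independent. Their conditional laws are as follows.

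- The signs of earlier controls equal $+1$, and the other unrevealed signs are fair.
- An unrevealed $z_l$ has law $2gp_\xi$. By (8), $t$ and $\alpha$ have means 0 and 1 under this law.

The sign $b_\ell$ is unrevealed, because $c_\ell$ and its descendants are later than $X_k$. So the last term of (10) averages to zero, and the score is the conditional mean of

$$\frac12\Big[1+\sum_l\beta_l\,t(z_l)\prod_{i<l}\alpha(z_i)\Big].$$

Each factor is either evaluated at a revealed state or replaced by a mean that does not depend on $\xi$. Hence no score depends on $\xi$.

**5. The point $\xi^*=1$.** Under the plan, the signs at the vertices $c_i\in D$ are still independent and fair. If there are $d$ of them, then $\psi_{\xi,\theta}=\theta\,2^{-d}$.

The law $P_{\xi,\theta}$ is the image of $\mu_\xi$ under a Markov kernel that does not depend on $\xi$. The kernels for $\theta=0$ and $\theta=1$ differ only where $r$ and all tested signs equal $+1$. At such states, with $\xi=1$, the expression in braces in (10) is

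$$\prod_l p_1(z_l)\Big[1+\sum_l t(z_l)\prod_{i<l}\alpha(z_i)-\prod_l\alpha(z_l)\Big].$$

If the first product is nonzero, (9) gives $t(z_l)=\alpha(z_l)-1$ for every $l$, and the bracket telescopes to zero. Thus $\mu_1$ vanishes wherever the two kernels differ, and $P_{1,0}=P_{1,1}$. This is (5). □

## 6 GENERALIZATIONS

### 6.1 SCORES AFTER A DEPARTURE FROM THE PLAN

The scores (3) describe planners who have followed the plan so far. If planners can see earlier decisions, the remaining treatment probabilities do not help.

**Theorem 2** *Suppose each control is a parent of all later controls. Then Theorem 1 remains true if the analyst is given $P(X_j\mid C)$, at all values, for every $j$ and every set $C$ of earlier observed variables.*

**Proof:** In Step 3, replace a control by an independent fair sign whenever an earlier control equals $-1$. Step 5 is unaffected, and controls after $X_k$ are still independent fair signs.

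Condition on any set of covariate states other than $b_\ell$. The joint law of $X_1,\dots,X_k$ is now determined by the probabilities that the first $j$ controls equal $+1$, for $j\le k$. These are products of the quantities computed in Step 4, so they do not depend on $\xi$. Any set of variables preceding $X_j$, $j\le k$, reveals only such states and the values of some earlier controls. All the additional scores are therefore fixed. □

The hypothesis cannot simply be dropped. Consider $W\to X_1\to X_2\to X_3$ with $X_3\leftrightarrow W\leftrightarrow Y$ and arrows from all controls to $Y$. There is a barrier, yet (6) is unbiased if its denominator is replaced by

$$P(x_1\mid W)\,P(x_2\mid x_1)\sum_{x_1'}P(x_1')P(x_3\mid x_1',x_2).$$

Indeed, the sum equals $P(x_3\mid\hat x_2)$, the denominator in the analogue of (1).

### 6.2 STRICTLY POSITIVE DISTRIBUTIONS

Our construction uses exact copies, which create zero probabilities. The lower bound persists when these zeros are removed.

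**Theorem 3** *Suppose the problem is not G-identifiable, and let $\eta>0$.*

*(i) Bound (4) holds over models whose probabilities $P(v)$ are bounded away from zero, when the scores are supplied with mean squared error at most $\eta$ in each stratum. The accuracy $\varepsilon$ in (4) does not depend on $\eta$.*

*(ii) Suppose every covariate that is a parent of a control is a parent of all later controls, as holds trivially when $n=1$. Then (4) holds even if every control is known to be exactly a fair coin given the observed past, and $P$ is within a factor $1\pm\eta$ of uniform.*

**Proof:** Modify each observed mechanism so that, independently with probability $\nu$, it returns a uniformly random value. Overlap is retained, $P$ and $\psi$ are polynomials in $(\xi,\nu)$, and (5) holds at $(1,0)$.

For (i), use the box $[0,\xi_0]\times[\nu_0/2,\nu_0]$ and supply the common scores of the models with $\nu=0$. As $\nu_0\to0$, the true scores converge uniformly to these on the histories that are possible at $\nu=0$. The probability of all other histories tends to zero. Take $\nu_0$ small and apply Lemma 2, including its last sentence.

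For (ii), the hypothesis gives $L=0$, so there is a single term. Suppose a control is the vertex $c_i$. Negate the hidden signs on all edges between $c_i$ and $c_\ell$. By (11) and (12), this reverses the bias of $c_i$ and of $c_\ell$ and changes no other mechanism. Since $c_\ell$ is later than $c_i$, the control is fair given its past. Controls off the barrier are fair by construction. Apply Lemma 2 to a box in which $\nu$ is close to 1. □

If the plan is identifiable and $P$ is bounded away from zero, the identifying formula is uniformly continuous. Applying it within strata then achieves any fixed accuracy with $O(q)$ records, without scores. So the exponent in Theorem 3 is optimal, and knowledge of the scores does not lower it.

### 6.3 CONDITIONAL PLANS

Let a plan set $X_k=f_k(I_k)$, where $I_k$ is a given set of observed parents of $X_k$. Form $G'$ by deleting all arrows into $X_k$ except those from $I_k$, for each $k$. Assume that all controls are ancestors of $Y$ in $G'$, and redefine $D$ as the observed non-control ancestors of $Y$ in $G'$. In (3), replace each event $X_j=x_j$ by $X_j=f_j(I_j)$.

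**Theorem 4** *The quantity $M(q,\varepsilon)$ is bounded in $q$ for all finite domains, all such plans and all $\delta,\varepsilon>0$ if and only if there is no barrier. If there is a barrier, (4) holds for some such plan.*

Sufficiency is essentially due to Robins (1997); see also Dawid and Didelez (2008).

**Proof:** For sufficiency we split nodes, in the manner of Richardson and Robins (2013). Replace $X_k$ by a control $R_k$, followed by a covariate $X_k^\circ=f_k(I_k)$. The control inherits the incoming edges of $X_k$, indicates whether the planner's choice equals $f_k(I_k)$, and has one outgoing arrow, to $Y$, which $Y$ ignores. The covariate inherits the outgoing arrows of $X_k$.

The plan value, the scores and the probabilities of plan-following records are those of the unconditional plan $R_1=\dots=R_n=1$. A barrier in the new diagram would be a barrier in the old one, so Lemma 1 and (6) apply. Whenever the resulting $Z_k$ contains $X_j^\circ$, it also contains the inputs of $X_j^\circ$. The new covariates can therefore be omitted from the scores.

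For necessity, repeat Section 5, sending values to $Y$ along paths of $G'$. A control now consists of its sign and any copies that it receives from $I_k$. The plan prescribes the sign $+1$ and the same copies. Steps 4 and 5 are unchanged. □

### 6.4 SCORES THAT CONDITION ON THE FUTURE

Bayes' rule can turn a model for a mediator into a model for the treatment given that mediator [Guo et al. 2023]. For a single action, allowing such scores moves the boundary exactly to the criterion of Tian and Pearl (2002).

**Theorem 5** *Let $n=1$, and consider models with $P(v)$ bounded below by a positive constant. Give the analyst $P(X\mid C)$ for every set $C$ of other observed variables. If no bidirected path among the ancestors of $Y$ joins $X$ to a child of $X$, then $M(q,\varepsilon)$ is bounded in $q$. Otherwise (4) holds for suitable domains and a suitable constant.*

**Proof:** Restrict to the ancestors of $Y$, and let $T$ be the bidirected component of $X$. If $T$ contains no child of $X$, the formula of Tian and Pearl (2002) can be written

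$$\psi=E\Bigg[Y\prod_{W\notin T,\ W\text{ after }X}\frac{P(W\mid H_W,x)}{P(W\mid H_W,X)}\Bigg],$$

where $H_W$ consists of the predecessors of $W$ other than $X$. Each ratio is bounded and equals

$$\frac{P(x\mid H_W,W)\,P(X\mid H_W)}{P(X\mid H_W,W)\,P(x\mid H_W)},$$

which is known. Averaging over records proves the first claim.

Otherwise take a path $X=c_0\leftrightarrow\dots\leftrightarrow c_\ell$ ending at a child of $X$, with fair signs $\sigma_1,\dots,\sigma_\ell$ on its edges. Each interior vertex computes $b_i=\sigma_i\sigma_{i+1}$. It sends this to $X$ if it is an ancestor of $X$, and to $Y$ otherwise. Let $X$ be $\sigma_1$ times the signs it receives. Let $c_\ell$ compute $X\sigma_\ell$ and send it to $Y$. Set $Y=1$ exactly when $\theta=1$ and the signs sent to $Y$ have product $-1$.

Without intervention that product is always $+1$. Under $do(x)$ it is fair, so $\psi=\theta/2$. Add noise $\nu$ as in Section 6.2. Then (5) holds at $\nu=0$. Negating $X$ and all the hidden signs preserves the joint law and leaves every other observed variable unchanged. Hence every score equals $1/2$, and Lemma 2 applies with $\nu\in[1/2,1]$. □

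Two cases are not settled here: exact scores together with strict positivity outside the hypothesis of Theorem 3(ii), and scores that condition on the future when $n>1$.

## APPENDIX I

This appendix states the background facts used above.

**Latent projection** [Verma 1993]. For observed $v,w$, draw $v\to w$ if $G$ has a directed path from $v$ to $w$ whose intermediate nodes are hidden. Draw $v\leftrightarrow w$ if some hidden node has such paths to both. Separation among observed variables, in $G$ or in $G_k$, can be read from the projection. Every model constructed above is realized on $G$ itself by letting hidden nodes generate the signs and pass copies along these paths.

**The G-formula** [Robins 1986; Pearl & Robins 1995, Theorems 1 and 6]. If $Z_1\subseteq\dots\subseteq Z_n$ is admissible and $P$ is positive, then

$$\psi=\sum_{z_n}P(Y=1\mid z_n,x)\prod_{k=1}^nP(z_k\mid z_{k-1},x_1,\dots,x_{k-1}),\tag{13}$$

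where $z_k$ denotes the value of $Z_k$ and $Z_0=\emptyset$.

Formula (13) extends to models with overlap. Add noise $\nu$ as in Section 6.2, let $\nu\to0$, and consider one summand. If $P(z_k,x_1,\dots,x_{k-1})>0$ for every $k$, all its factors converge. Otherwise take the first $k$ for which this probability vanishes. By overlap, the $k$th factor has a conditioning event of positive probability, so that factor, and the summand, tend to zero. Multiplying a surviving summand by $\prod_k\pi_k^{Z_k}(z_k)$ gives $P(Y=1,z_n,x)$. Hence (6) has mean $\psi$.

## APPENDIX II

### Proof of Lemma 1

The sets $Z_k=A_k\cap N_k$ are nested. Suppose (2) fails at $k$, and take an open path from $X_k$ to $Y$ in the projection of $G_k$. Every vertex on it is an ancestor, in $G_k$, of an endpoint or a conditioned vertex, and thus of a member of $A_k$.

An ancestor of $D$ lies in $D$ or is an ancestor of a control. Later controls have no parents in $G_k$. The path therefore lies in $A_k\cup\{X_{k+1},\dots,X_n\}$.

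Let $c_\ell$ be its first vertex that is later than $X_k$; one exists because $Y$ is later. The vertices $c_1,\dots,c_{\ell-1}$ are earlier than $X_k$ and lie in $A_k$. They are all conditioned on, so they are all colliders. The first edge has an arrowhead at $X_k$, since arrows out of $X_k$ have been deleted. Thus every edge up to $c_{\ell-1}$ is bidirected, and the next edge has an arrowhead at $c_{\ell-1}$.

The time order excludes $c_\ell\to c_{\ell-1}$, so that edge is bidirected too. Consequently $c_\ell$ is not a later control. It lies in $A_k$ and is later than $X_k$, so it lies in $D$. We have found a barrier. □

### Proof of Lemma 2

We use the method of two priors with matching moments [Lepski et al. 1999, Wu & Yang 2016].

Choose $j\ge3$ with $1/(j+1)\le\gamma$, and let $K$ bound the degrees of the polynomials. Lagrange interpolation on a product grid in the box gives points $\xi_i$ and weights $\lambda_i$ such that

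$$F(\xi^*)=\sum_i\lambda_iF(\xi_i)$$

for all polynomials of degree at most $jK$. Contracting a side of the grid toward $\xi^*$ leaves the weights unchanged. Put $\Lambda=\sum_i|\lambda_i|$.

Both priors choose $i$ with probability $|\lambda_i|/\Lambda$. Prior $\Pi_1$ then takes $\theta=1$ if $\lambda_i>0$ and $\theta=0$ otherwise. Prior $\Pi_0$ makes the opposite choice. For $F(\xi,\theta)$ of degree at most $jK$ in $\xi$,

$$E_{\Pi_1}F-E_{\Pi_0}F=\frac{F(\xi^*,1)-F(\xi^*,0)}{\Lambda}.\tag{14}$$

Apply (14) to products of at most $j$ probabilities $P_{\xi,\theta}(v)$. By (5), any $j$ or fewer records from one stratum have the same joint law under both priors. Applied to $\psi$, (14) shows that the prior means of $\psi$ are at some distance $\Delta>0$.

Draw the $q$ strata independently from one of the priors. The side information is the same in both cases. With $M\le q^{j/(j+1)}$ records, the probability that some stratum is sampled more than $j$ times is at most

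$$\binom{M}{j+1}q^{-j}\le\frac1{(j+1)!}\le\frac1{24}.$$

The two laws of the data are therefore within total variation $1/24$. The error probabilities of any test between them sum to at least $23/24$.

By Chebyshev's inequality, $\Psi$ is within $\Delta/4$ of its prior mean except with probability at most $4/(q\Delta^2)$. This is at most $1/24$ for large $q$. Suppose an estimator were within $\varepsilon=\Delta/5$ of $\Psi$ with probability $2/3$ in every population. Choosing the prior whose mean is nearer to the estimate would give a test whose errors sum to at most $2(1/3+1/24)=3/4$, a contradiction. □
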